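# Entropy fluctuations set the growth of specific heat in randomly subsampled neural populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The specific heat of models fitted to neural recordings grows with the number $n$ of sampled cells and peaks near unit temperature. Nonnenmacher et al. attributed both effects to random subsampling, and derived them for flat populations, in which all neurons are statistically identical. How much of this remains true when neurons differ, and for the K-pairwise maximum entropy models that are fitted in practice?

For every distribution of binary activity on $N$ neurons and every $n\le N$, we prove that the square root of the unit-temperature specific heat of a random subsample equals $\sigma_n\sqrt n$, with mean square error at most 2. Here $\sigma_n$ measures the fluctuations of a conditional entropy. For infinite populations we identify the limiting slope. For exact K-pairwise fits to these populations we prove linear divergence under either of two explicit conditions. The first holds whenever the entropy per neuron is positive and the population rate comes arbitrarily close to zero. Linear divergence at unit temperature always forces a local peak within $O(1/n)$ of it. Under compactness and differentiability assumptions that all flat populations satisfy, we obtain the scaling limit of the heat curve on compact temperature ranges. Two examples show that correlations alone do not imply divergence, and that the highest peak can lie away from unit temperature.

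## 1 Introduction

Recordings from the retina display two features of a physical system at a phase transition. The specific heat grows with population size, and its maximum over an artificial temperature $T$ approaches the value $T=1$ that describes the data [2,3]. The analysis of [2] draws random subsets of cells and fits a K-pairwise maximum entropy model [4] to each of them.

Does this behaviour require a special kind of population? Nonnenmacher, Behrens, Berens, Bethge and Macke [1], building on [5], argued that it does not. Their analytical result concerns flat populations, whose neurons fire independently with a shared random probability $R$. With $\eta$ the binary entropy, they obtained

$$c(T=1)/n\longrightarrow \operatorname{Var}\eta(R), \tag{1}$$

and argued that the peak moves to $T=1$. For heterogeneous populations and K-pairwise fits their evidence came from simulations. They proposed that both signatures appear whenever correlated activity is randomly subsampled.

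Other analytical work also treats particular model classes. Schwab et al. [6] and Ngampruetikorn et al. [8] relate criticality to a small number of latent variables. Closest to our slope formula, Aitchison et al. [7] approximate the variance of log-probability in low-dimensional latent variable models by the variance of the conditional entropy. That interpretation is theirs. Recent studies show that fitted mean-field models approach a first-order transition [9,10].

We here remove the assumption of flatness. We first give a law with an explicit error bound for every finite population, and then extend (1) to every infinite population, with no restriction on latent dimension. We next prove lower bounds for K-pairwise fits. Finally, we locate a peak near unit temperature and give conditions under which it is the highest one. Some conditions are unavoidable, because the unrestricted proposal of [1] has counterexamples. Proofs are in the Supporting Information.

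## 2 Results

### 2.1 The specific heat of a random subsample is determined by entropy fluctuations

Logarithms are natural, $H$ denotes entropy, and $\eta(p)=-p\log p-(1-p)\log(1-p)$. For a distribution $Q$ on $\{0,1\}^n$, define the tempered distribution and the specific heat by

$$Q_T(x)\propto Q(x)^{1/T},\qquad c(T;Q)=\frac1n\operatorname{Var}_{Q_T}[\log Q_T(X)].$$

Let $X$ have an arbitrary distribution $P$ on $\{0,1\}^N$. Reveal the neurons in a uniformly random order $i_1,\dots,i_N$, independent of $X$. Then $S=\{i_1,\dots,i_n\}$ is a random subsample, and we write $P_S$ for its marginal distribution.

Let $p_k$ be the probability that neuron $i_k$ fires, given the order and the activity of its predecessors. Put

$$e_n(x)=\frac1n\sum_{k=1}^n \mathrm E[\eta(p_k)\mid X=x],\qquad \sigma_n^2=\operatorname{Var}e_n(X),\qquad h_n=\mathrm E\,e_n(X)=\frac{\mathrm E\,H(P_S)}n .$$

Thus $e_n(x)$ is the average uncertainty about the next neuron when the full population is in state $x$.

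**Theorem 1.** *For every $P$ and all $1\le m\le n\le N$,*

$$\mathrm E_S\Big(\sqrt{c(1;P_S)}-\sigma_n\sqrt n\Big)^2\le 2, \tag{2}$$

$$(\sigma_m-\sigma_n)^2\le \frac{16}{e^2}\,(h_m-h_n). \tag{3}$$

By (2), along any sequence of populations and sample sizes, $c(1;P_S)$ diverges in probability if and only if $n\sigma_n^2\to\infty$. This includes samples that contain a fixed fraction of the population. The error cannot be replaced by $o(1)$: identical independent neurons have $\sigma_n=0$ and, in general, a constant positive specific heat.

By (3), the slope $\sigma_n^2$ can change only when the entropy per neuron falls. The total fall is at most $\log 2$. Hence $\sigma_n$ varies by more than $\varepsilon$ on at most $2/\varepsilon^2$ of any collection of non-overlapping ranges of $n$, however large $N$ is.

### 2.2 In infinite populations the slope is the variance of the conditional entropy

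An *infinite population* consists of a random state $Z$, with law $\pi$ on an arbitrary probability space, and a measurable function $W(z,u)\in[0,1]$, where $u\in[0,1]$. Sampling neurons means drawing independent uniform labels $U_1,U_2,\dots$, independently of $Z$. Given the state and the labels, neuron $i$ fires with probability $W(Z,U_i)$, independently of the others. The first $n$ neurons therefore have distribution

$$P_n(x)=\int\prod_{i=1}^n W(z,U_i)^{x_i}\big(1-W(z,U_i)\big)^{1-x_i}\,\pi(dz).$$

Every limit of randomly subsampled finite populations has this form (Methods 3.1). Flat populations are the case $W(z,u)=z$. Define

$$R=\int_0^1W(Z,u)\,du,\qquad h(z)=\int_0^1\eta(W(z,u))\,du,\qquad \bar h=\mathrm E\,h(Z),\qquad \sigma^2=\operatorname{Var}h(Z).$$

We write $f$ for the law of the population rate $R$, and again put $h_n=\mathrm E\,H(P_n)/n$. Convergence in probability refers to the random labels.

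**Theorem 2.** *For every infinite population, $h_n\to\bar h$ and*

$$\Big\|\sqrt{c(1;P_n)/n}-\sigma\Big\|_{L^2}\le\frac4e\sqrt{h_n-\bar h}+\frac2{\sqrt n}. \tag{4}$$

*In particular, $c(1;P_n)/n\to\sigma^2$ in probability. The specific heat diverges linearly if and only if $h(Z)$ is not almost surely constant.*

For flat populations this proves (1), with no regularity assumption on $f$.

The mean covariance between two sampled neurons is $\operatorname{Var}R$. It bounds the slope from below when activity is sparse and the shared inputs are excitatory.

**Corollary 3.** *Suppose that $Z\in\mathbb R^d$ has independent coordinates, that $W$ is nondecreasing in each of them, and that $W\le p$ for some $p\in(0,\frac12)$. Then*

$$\sigma^2\ge\log^2\Big(\frac{1-p}{p}\Big)\operatorname{Var}R .$$

### 2.3 Quiet states or weak shared fluctuations can force divergence in K-pairwise models

Let $K=\sum_iX_i$ be the spike count. We call a model $Q_n$ *admissible* if it has the same means, covariances and distribution of $K$ as $P_n$, and if $H(Q_n)\ge H(P_n)$. The exact K-pairwise fit is admissible, and so is $P_n$ itself (Methods 3.2).

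For a probability measure $f$ on $[0,1]$ and $0\le y\le\log2$, put

$$V(f,y)=\max_{y\le\theta\le\log 2}\Big\{\int(\theta-\eta(r))_+^2\,f(dr)-(\theta-y)^2\Big\}.$$

This quantity is positive exactly when $f\{r:\eta(r)<y\}>0$.

**Theorem 4.**

*(a) Let $Q$ be any distribution on $\{0,1\}^n$ with $H(Q)\ge ny$, and let $f_Q$ be the law of $K/n$ under $Q$. Then*

$$c(1;Q)\ge n\,V(f_Q,y)-2\log(n+2). \tag{5}$$

*For every infinite population and all admissible models, it follows that*

$$c(1;Q_n)/n\ge V(f,\bar h)-o(1)\quad\text{in probability}. \tag{6}$$

*(b) For every $f$ and every $0\le y\le\int\eta\,df$, there is an infinite population with rate distribution $f$, with $\bar h=y$, and with $\sigma^2=V(f,y)$. Thus (6) is the best bound in terms of $f$ and $\bar h$ that holds for all admissible models.*

*(c) Consider an infinite population with $\operatorname{Var}R>0$, whose mean firing probabilities $\mu(u)=\mathrm E\,W(Z,u)$ are bounded away from 0 and 1. Put $L(u)=\log\frac{1-\mu(u)}{\mu(u)}$ and*

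$$\Gamma=\operatorname{Cov}\Big(\int L(u)W(Z,u)\,du,\;R\Big),\qquad J=\int\eta(\mu(u))\,du-\bar h,\qquad a=\operatorname{ess\,sup}|R-\mathrm ER|.$$

*Then all admissible models satisfy*

$$c(1;Q_n)/n\ge\frac{(|\Gamma|-aJ)_+^2}{\operatorname{Var}R}-o(1)\quad\text{in probability}. \tag{7}$$

Part (a) gives linear divergence of the K-pairwise specific heat whenever $\bar h>0$ and $0$ lies in the support of $f$. The support condition holds for every beta distribution, the family used for spike counts in [1]. Firing rates and correlations may differ arbitrarily between cells.

Part (c) covers populations that are never quiet. Let $W(z,u)=\mu(u)+\varepsilon g(z,u)$, with $\mu$ as in (c), $g$ bounded, $\mathrm E\,g(Z,u)=0$ and $\Gamma\ne0$. Then $\Gamma$ and $\operatorname{Var}R$ are proportional to $\varepsilon^2$. Also $a=O(\varepsilon)$, and $J=O(\varepsilon^2)$ by Taylor's theorem. The bound in (7) is therefore positive for all small $\varepsilon>0$. If $\mu\neq\frac12$ is constant and $\rho$ is the mean correlation coefficient, the bound equals

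$$(1-O(\varepsilon))\;\rho\,\mu(1-\mu)\log^2\frac{1-\mu}{\mu}.$$

In this setting, the weak-correlation formula that [1] derived for flat models is a lower bound for K-pairwise fits with heterogeneous correlations.

### 2.4 Divergence at unit temperature forces a nearby peak

The first signature of criticality implies a local form of the second, for every model.

**Proposition 5.** *Let $Q$ be any distribution on $\{0,1\}^n$.*

*(a) If $c(1;Q)>0$, the heat curve has a local maximum $T^*$ with $c(T^*;Q)\ge c(1;Q)$ and $|\log T^*|<1/c(1;Q)$.*

*(b) Fix $\kappa>0$. If the silent pattern has probability at least $n^{-\kappa}$, then $c(T;Q)=O(\log^2n/n)$ for each fixed $T<1$. If every pattern has probability at least $2^{-n}n^{-\kappa}$, the same holds for each fixed $T>1$.*

Whenever Theorem 2 or 4 gives a positive slope, there is thus a peak of order $n$ at $T=1+O(1/n)$. Part (b) covers beta-binomial flat models at every $T\ne1$.

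To identify the highest peak we need further assumptions. We call an infinite population *compact* if its states form a compact metric space, $\pi$ has full support, and $z\mapsto W(z,\cdot)$ is continuous in the supremum norm. Define

$$\psi_z(\beta)=\int_0^1\log\big[W(z,u)^\beta+(1-W(z,u))^\beta\big]\,du,\qquad F(\beta)=\max_z\psi_z(\beta).$$

Let $v(s)$ be the variance of $h(z)$ under the probability measure proportional to $e^{sh(z)}\pi(dz)$.

**Theorem 6.** *Consider a compact population and a compact interval $\mathcal T\subset(0,\infty)$ with 1 in its interior. Suppose that $F$ is differentiable at $1/T$ for every $T\in\mathcal T\setminus\{1\}$. Then, in probability,*

$$\sup_{T\in\mathcal T}\Big|\frac{c(T;P_n)}n-v\big(n(1-1/T)\big)\Big|\longrightarrow0. \tag{8}$$

*If also $\sigma>0$, then $v$ has a finite nonempty set $\mathcal M$ of maximisers, and any maximiser $T_n$ of the heat curve on $\mathcal T$ satisfies, in probability,*

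$$\operatorname{dist}\big(n(T_n-1),\mathcal M\big)\to0,\qquad c(T_n;P_n)/n\to\max_s v(s).$$

The differentiability assumption holds if there are states $z_\pm$ with

$$|W(z_+,u)-\tfrac12|\le|W(z,u)-\tfrac12|\le|W(z_-,u)-\tfrac12|\qquad\text{for all }z,u.$$

Indeed, $w^\beta+(1-w)^\beta$ is monotone in $|w-\frac12|$, so that $F=\psi_{z_+}$ for $\beta<1$ and $F=\psi_{z_-}$ for $\beta>1$.

Every flat population qualifies, with the support of $f$ as its state space. So do gain-modulated populations $W(z,u)=z\,w(u)\le\frac12$ with bounded nonnegative $z$ and $w$. Even in the flat case, Theorem 6 adds the shape, height and displacement of the peak to the conclusions of [1].

### 2.5 Correlations alone do not produce the two signatures

**Example A: strong correlations with bounded specific heat.** Fix $\mu,\lambda\in(0,1)$. A fraction $\lambda$ of the neurons copy one Bernoulli($\mu$) variable, and the others fire independently with probability $\mu$. The mean correlation is $\lambda^2$ at every sample size. The K-pairwise fit equals $P_n$, and $c(T;P_n)\le1$ for all $n$ and $T$.

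**Example B: a highest peak at $T=1/2$.** Take two equally likely states. In the first, every neuron fires with probability $1/4$. In the second, a fraction $\log_2(8/5)$ of the neurons fire with probability $1/2$, and the rest are silent. Put

$$\Delta_1=\eta(\tfrac14)-\log\tfrac85\approx0.092,\qquad \Delta_2=\log\tfrac85-\eta(\tfrac1{10})\approx0.145 .$$

Then $c(1;P_n)/n\to\Delta_1^2/4>0$. However, on any compact temperature interval with $\frac12$ and $1$ in its interior, the highest peak converges to $T=\frac12$. Its height is asymptotic to $n\Delta_2^2/4$.

## 3 Materials and Methods

### 3.1 Infinite populations as limits of finite recordings

Given a finite population, form an array whose rows are independent activity patterns and whose columns are independently and uniformly chosen neurons. Every sequence of populations has a subsequence along which these arrays converge in finite-dimensional distributions. The limit has conditionally independent Bernoulli($W(Z_t,U_i)$) entries, for some measurable $W$ and independent uniform variables $Z_t,U_i$. This version of the Aldous–Hoover theorem [11] is given in [12, Theorems 1.1, 1.4 and 1.8].

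Mixed moments of the pattern probabilities of a subsample are probabilities of finite subarrays. For fixed $n$, repeated neurons have vanishing probability as $N\to\infty$. Hence $P_S$, with its neurons in random order, converges in law to $P_n$ along the subsequence. This explains the scope of Section 2.2 and is not used in the proofs.

### 3.2 Maximum entropy fits

The exact K-pairwise fit is the unique distribution of largest entropy with the same means, covariances and spike-count distribution as $P_n$. Since $P_n$ satisfies these constraints, the fit has entropy at least $H(P_n)$. It remains admissible if further expectations are constrained.

### 3.3 Standard tools

**Random subsets.** Let $S$ be a uniform $n$-subset of $\{1,\dots,N\}$, with $n<N$. Obtain $S'$ by exchanging a uniform member for a uniform non-member. This walk has spectral gap $N/(n(N-n))$ [13], so every function $\phi$ satisfies

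$$\operatorname{Var}\phi(S)\le\frac{n(N-n)}{2N}\,\mathrm E\big(\phi(S)-\phi(S')\big)^2. \tag{9}$$

**Harris's inequality.** Bounded, coordinatewise nondecreasing functions of independent real variables have nonnegative covariance [14].

**Borrowed ideas.** Controlling the effect of revealed coordinates by a decrease in entropy is the idea behind the pinning lemma [15,16]. Theorem 4 uses the pointwise coding bound of Barron (see [17]). The block count in S2 follows the entropy calculation for exchangeable random graphs [18]. The heat integral in S4 was used in [4] to estimate entropies.

## 4 Discussion

Nonnenmacher et al. argued that subsampling produces signatures of criticality without fine-tuning. Theorems 1 and 2 identify what this requires of an arbitrary population: its conditional entropy must fluctuate. Mean correlation guarantees such fluctuations under the assumptions of Corollary 3, but not in general. In Theorem 6 the peak has height of order $n$ and width of order $1/n$, which is the finite-size scaling of a first-order transition [19].

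For K-pairwise fits we have proved lower bounds and the existence of a nearby local peak. We have not determined their exact slope or their highest peak, and the sharpness in Theorem 4(b) refers to the whole admissible class. At a fixed $T\neq1$, Theorem 6 gives $c=o(n)$, while the stronger bound in Proposition 5(b) needs its own hypotheses. All results concern exact probabilities. Finite data and regularised fitting are not treated.

# Supporting Information

## S1 Specific heat in finite populations

We repeatedly use the inequality $|\operatorname{sd}Y-\operatorname{sd}Y'|\le\|Y-Y'\|_{L^2}$ for standard deviations.

### S1.1 Two bounds for a single neuron

**Lemma S1.** *(i) For $p\in[0,1]$, we have $p\log^2p+(1-p)\log^2(1-p)\le1$.*

*(ii) If $q\in[0,1]$ is a random variable and $p$ is a conditional expectation of $q$, then*

$$\mathrm E\big(\eta(p)-\eta(q)\big)^2\le\frac{16}{e^2}\big(\mathrm E\,\eta(p)-\mathrm E\,\eta(q)\big).$$

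*Proof.* (i) The function $t\log^2t$ is at most $4/e^2$ on $[0,1]$ and at most $\frac12\log^22$ on $[\frac12,1]$. These two bounds sum to less than 1.

(ii) Let $\varphi(t)=t^2-t^2\log t^2$. Then $\varphi'(t)=-4t\log t\in[0,4/e]$ on $[0,1]$, and

$$1+\eta(p)=\varphi(\sqrt p)+\varphi(\sqrt{1-p}).$$

When $p$ is replaced by $q$, the two summands change in opposite directions. Therefore

$$\big(\eta(p)-\eta(q)\big)^2\le\frac{16}{e^2}\Big[(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\Big]\le\frac{16}{e^2}\,\mathrm{KL}(q\|p).$$

The last step is the standard bound of squared Hellinger distance by relative entropy. Finally, $\mathrm{KL}(q\|p)=-\eta(q)-q\log p-(1-q)\log(1-p)$ has expectation $\mathrm E\,\eta(p)-\mathrm E\,\eta(q)$. ∎

### S1.2 Proof of Theorem 1

**The bound (2).** Put $I_S=-\log P_S(X_S)$ and $G=\mathrm E[I_S\mid X]$. We first show that

$$\mathrm E(I_S-G)^2\le n. \tag{10}$$

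This is trivial for $n=N$. Otherwise let $S'=S\setminus\{i\}\cup\{j\}$ be the set in (9). Then $I_S-I_{S'}=a_i-a_j$, where $a_k=-\log P(X_k\mid X_{S\cap S'})\ge0$. Hence $(I_S-I_{S'})^2\le a_i^2+a_j^2$. For fixed $S,S'$, each square on the right has expectation at most 1 by Lemma S1(i). Applying (9) for each value of $X$ and averaging gives (10).

By the chain rule,

$$M=I_S-\sum_{k=1}^n\eta(p_k)=\sum_{k=1}^n\Big[-X_{i_k}\log p_k-(1-X_{i_k})\log(1-p_k)-\eta(p_k)\Big].$$

Given the order, the summands are martingale differences. Each has variance at most 1 by Lemma S1(i), so

$$\mathrm EM^2\le n. \tag{11}$$

Now $G-ne_n(X)=\mathrm E[M\mid X]$, and $I_S-G$ is orthogonal to every function of $X$. Thus (10) and (11) give

$$\mathrm E\big(I_S-ne_n(X)\big)^2\le2n.$$

Given $S$, the standard deviations of $I_S$ and $ne_n(X)$ are $\sqrt{n\,c(1;P_S)}$ and $n\sigma_n$. Comparing them and averaging over $S$ proves (2).

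**The bound (3).** Write $g_k(X)=\mathrm E[\eta(p_k)\mid X]$. For $k\le l$, choose uniformly a neuron $i$ and nested sets $A\subseteq B$ that avoid $i$, with $|A|=k-1$ and $|B|=l-1$. Set $p=P(X_i=1\mid X_A)$ and $q=P(X_i=1\mid X_B)$.

Then $p=\mathrm E[q\mid i,A,B,X_A]$ and $g_k-g_l=\mathrm E[\eta(p)-\eta(q)\mid X]$. Jensen's inequality and Lemma S1(ii) give

$$\mathrm E(g_k-g_l)^2\le\frac{16}{e^2}\,(\mathrm Eg_k-\mathrm Eg_l).$$

Since $e_n=\int_0^1g_{\lceil tn\rceil}\,dt$ and $\lceil tm\rceil\le\lceil tn\rceil$, a second use of Jensen's inequality yields $\mathrm E(e_m-e_n)^2\le16e^{-2}(h_m-h_n)$. This implies (3). ∎

## S2 Specific heat in infinite populations

### S2.1 Asymptotic entropy

Conditioning on $Z$ lowers entropy, so

$$\frac{H(P_n)}n\ge\frac1n\sum_{i=1}^n\int\eta(W(z,U_i))\,\pi(dz). \tag{12}$$

The right side has mean $\bar h$ and converges to $\bar h$ almost surely. In particular, $h_n\ge\bar h$.

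For an upper bound, divide $[0,1]$ into $2^m$ equal intervals. Suppose that interval $b$ contains $n_b$ labels, and that $k_b$ of these neurons fire. Given the labels, the vector $(k_b)$ takes at most $(n+1)^{2^m}$ values. Each value is compatible with $\prod_b\binom{n_b}{k_b}\le\exp\sum_bn_b\eta(k_b/n_b)$ patterns, where empty intervals are omitted. Thus

$$h_n\le\frac{2^m\log(n+1)}n+\mathrm E\sum_b\frac{n_b}n\,\eta(k_b/n_b).$$

Let $W_m(z,u)$ be the average of $W(z,\cdot)$ over the interval containing $u$. By the law of large numbers given $Z$, the right side tends to $\mathrm E\int\eta(W_m(Z,u))\,du$. As $m\to\infty$, martingale convergence gives $W_m\to W$ almost everywhere. Bounded convergence then shows that $h_n\to\bar h$.

### S2.2 Proof of Theorem 2

Write $U$ for the sequence of labels, and put

$$\ell_n=-\tfrac1n\log P_n(X),\qquad w_k=W(Z,U_k),\qquad p_k=\mathrm E[w_k\mid U,X_1,\dots,X_{k-1}].$$

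Then $p_k$ is the conditional firing probability of neuron $k$. Decompose

$$\ell_n-h(Z)=\Big[\ell_n-\frac1n\sum_k\eta(p_k)\Big]+\frac1n\sum_k\big[\eta(p_k)-\eta(w_k)\big]+\Big[\frac1n\sum_k\eta(w_k)-h(Z)\Big].$$

The first term has $L^2$ norm at most $n^{-1/2}$, by the argument for (11).

We have $\sum_k\mathrm E\,\eta(p_k)=nh_n$ and $\mathrm E\,\eta(w_k)=\bar h$. Lemma S1(ii) and Jensen's inequality therefore bound the norm of the second term by $\frac4e\sqrt{h_n-\bar h}$.

Given $Z$, the third term is a centred average of independent variables in $[0,\log2]$, so its norm is at most $n^{-1/2}$. Together,

$$\|\ell_n-h(Z)\|_{L^2}\le\frac4e\sqrt{h_n-\bar h}+\frac2{\sqrt n}. \tag{13}$$

Given $U$, the standard deviations of $\ell_n$ and $h(Z)$ are $\sqrt{c(1;P_n)/n}$ and $\sigma$. This proves (4). ∎

**Fixing the labels.** Suppose that $Y_n\to Y$ in $L^2$ and that $Y$ is a function of $Z$. Every subsequence has a further subsequence along which $\mathrm E[(Y_n-Y)^2\mid U]\to0$ almost surely. Along it, the conditional law of $Y_n$ converges weakly to the law of $Y$, because $Z$ is independent of $U$.

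This applies to $\ell_n\to h(Z)$ by (13). It also applies to $K/n\to R$ and, for bounded $L$, to $\frac1n\sum_iL(U_i)X_i\to\int L(u)W(Z,u)\,du$, since these are averages of bounded independent terms given $Z$. To prove convergence in probability below, we may therefore fix labels for which these limits and the limit in (12) hold.

### S2.3 Proof of Corollary 3

Let $L=\log\frac{1-p}p>0$. The function $\eta(w)-Lw$ is nondecreasing on $[0,p]$. Both $R$ and $Y=h(Z)-LR$ are therefore nondecreasing functions of $Z$. Harris's inequality gives $\operatorname{Cov}(R,Y)\ge0$, and hence $\sigma^2=\operatorname{Var}(LR+Y)\ge L^2\operatorname{Var}R$. ∎

## S3 Specific heat in maximum entropy models

We record two properties of $V$. First, $\theta=y$ gives $V(f,y)\ge\int(y-\eta)_+^2\,df$. If instead $\eta\ge y$ holds $f$-almost everywhere, then $(\theta-\eta)_+\le\theta-y$ and $V(f,y)=0$. This proves the positivity criterion in Section 2.3.

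Second, $V$ is nondecreasing in $y$. Let $y\le y'$. For $\theta\ge y'$, the expression being maximised can only increase when $y$ is replaced by $y'$. For $y\le\theta<y'$, it is at most $\int(y'-\eta)_+^2\,df\le V(f,y')$.

### S3.1 Proof of Theorem 4(a)

By monotonicity we may take $y=H(Q)/n$. Under $Q$, put $\ell=-\frac1n\log Q(X)$ and $b=\eta(K/n)$. Since $\binom nk\le e^{n\eta(k/n)}$,

$$\mathrm E\,e^{n(\ell-b)}\le\sum_{k=0}^n\binom nke^{-n\eta(k/n)}\le n+1 .$$

Hence $\mathrm E\,e^{n(\ell-b)_+}\le n+2$, and Jensen's inequality gives $\mathrm E(\ell-b)_+\le\log(n+2)/n$.

Fix $\theta\in[y,\log2]$. On $[0,\infty)$, the function $t\mapsto(\theta-t)_+^2$ is nonincreasing and 2-Lipschitz. Therefore

$$\frac{c(1;Q)}n=\mathrm E(\ell-\theta)^2-(\theta-y)^2\ge\mathrm E(\theta-b)_+^2-(\theta-y)^2-\frac{2\log(n+2)}n .$$

Maximising over $\theta$ proves (5).

For (6), let $y_n=\min\{\bar h,H(Q_n)/n\}$. Admissibility and (12) give $y_n\to\bar h$, and $f_{Q_n}=f_{P_n}\to f$ weakly. Inserting a maximising $\theta$ for $V(f,\bar h)$ shows that $V(f_{Q_n},y_n)\ge V(f,\bar h)-o(1)$. ∎

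### S3.2 Proof of Theorem 4(b)

By continuity, there is a $\theta\in[y,\log2]$ with $\int\min(\eta,\theta)\,df=y$. Let $Z$ have law $f$, and set

$$W(z,u)=(1-\lambda(z))\,z+\lambda(z)\,\mathbf 1\{u<z\}.$$

Then $R=Z$. As $\lambda(z)$ runs from 0 to 1, the entropy $h(z)$ passes continuously from $\eta(z)$ to 0. Choose the smallest $\lambda(z)$ for which $h(z)=\min(\eta(z),\theta)$, which is a measurable choice. Then $\bar h=y$ and

$$\sigma^2=\int(\theta-\eta)_+^2\,df-(\theta-y)^2\le V(f,y).$$

Theorem 2 and (6), with $Q_n=P_n$, give the reverse inequality. ∎

### S3.3 Proof of Theorem 4(c)

Fix the labels as in S2.2, write $\mu_i=\mu(U_i)$, and take expectations under $Q_n$. Put

$$\ell=-\tfrac1n\log Q_n(X),\qquad b=-\tfrac1n\log\prod_i\mu_i^{X_i}(1-\mu_i)^{1-X_i},\qquad D=b-\ell,\qquad \xi=\frac{K-\mathrm EK}n .$$

Since $\mu$ is bounded away from 0 and 1, we have $D\le b\le B$ for a constant $B$. The product in $b$ is a probability distribution, so $\mathrm E\,e^{-nD}\le1$. As in S3.1, the negative part of $D$ then satisfies $\mathrm ED_-\le(\log2)/n$. By admissibility and (12),

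$$\mathrm ED=\frac1n\sum_i\eta(\mu_i)-\frac{H(Q_n)}n\le J+o(1).$$

Thus $\mathrm ED_+\le J+o(1)$. Because $|\xi|\le1$,

$$|D\xi|\le aD_++B(|\xi|-a)_++D_- .$$

The law of $\xi$ converges to that of $R-\mathrm ER$, so the middle term has mean $o(1)$. Hence $|\operatorname{Cov}(D,\xi)|\le aJ+o(1)$.

Up to an additive constant, $b=\frac1n\sum_iL(U_i)X_i$. So $\operatorname{Cov}(b,\xi)$ is the same under $Q_n$ as under $P_n$, and it tends to $\Gamma$ by S2.2. Likewise $\operatorname{Var}\xi\to\operatorname{Var}R$. It follows that $|\operatorname{Cov}(\ell,\xi)|\ge|\Gamma|-aJ-o(1)$. Now (7) follows from

$$c(1;Q_n)/n=\operatorname{Var}\ell\ge\operatorname{Cov}(\ell,\xi)^2/\operatorname{Var}\xi .\qquad∎$$

## S4 Specific heat as a function of temperature

Throughout this section, $\beta=1/T$.

### S4.1 Proof of Proposition 5

(a) Differentiation gives $dH(Q_T)/d\log T=n\,c(T;Q)$. Since $0\le H(Q_T)\le n\log2$,

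$$\int_0^\infty c(T;Q)\,\frac{dT}T\le\log2<1 .$$

Let $d=1/c(1;Q)$. Each of the intervals $(e^{-d},1)$ and $(1,e^d)$ must contain a point where $c(T;Q)<c(1;Q)$, since otherwise it would contribute at least 1 to the integral. The maximum between these two points is attained in the interior and is at least $c(1;Q)$.

(b) In the first case put $Y=-\log Q(X)\ge0$, and use $\sum_xQ(x)^\beta\ge n^{-\kappa\beta}$. In the second put $Y=\log(2^nQ(X))\ge-\kappa\log n$, and use $\sum_x(2^nQ(x))^\beta\ge2^nn^{-\kappa\beta}$. In both cases

$$Q_T(x)\le n^{\kappa\beta}\,Q(x)\,e^{-|1-\beta|Y(x)},\qquad\text{so}\qquad Q_T(Y>t)\le n^{\kappa\beta}e^{-|1-\beta|t}.$$

Thus $Y$ has second moment $O(\log^2n)$ under $Q_T$. The claim follows from $c(T;Q)=\beta^2\operatorname{Var}_{Q_T}(Y)/n$. ∎

For a beta-binomial model, both hypotheses hold for some $\kappa$ and all large $n$. To see this, restrict the mixing integral to $r\le1/n$ and to $|r-\frac12|\le1/n$, respectively.

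### S4.2 Free energy of a compact population

Let $F_n(\beta)=\frac1n\log\sum_xP_n(x)^\beta$.

**Lemma S2.** *For a compact population and almost every sequence of labels, $F_n\to F$ locally uniformly on $(0,\infty)$. For such labels and any $\beta_n\to\beta_0>0$,*

$$\operatorname{dist}\Big(\ell_n,\ [-F'(\beta_0+),-F'(\beta_0-)]\Big)\to0\quad\text{in }L^2\text{ under }(P_n)_{1/\beta_n}. \tag{14}$$

*Proof.* Fix $0<\varepsilon<\frac14$. Choose states $z_1,\dots,z_m$ such that every $W(z,\cdot)$ is uniformly within $\varepsilon$ of some $W(z_j,\cdot)$. Let $B_j$ be a neighbourhood of $z_j$ on which this distance to $W(z_j,\cdot)$ is at most $\varepsilon$. Full support gives $\pi(B_j)>0$.

Write $w_{ji}(1)=W(z_j,U_i)$ and $w_{ji}(0)=1-W(z_j,U_i)$. Then

$$\max_j\ \pi(B_j)\prod_i\big(w_{ji}(x_i)-\varepsilon\big)_+\ \le\ P_n(x)\ \le\ \max_j\prod_i\big(w_{ji}(x_i)+\varepsilon\big).$$

Raise this to the power $\beta$ and sum over $x$, bounding the maximum on the right by a sum. For each $j$ the sum over $x$ factorises. By the strong law of large numbers, the limit points of $F_n(\beta)$ lie between the two values

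$$\max_j\int\log\Big[(W(z_j,u)\pm\varepsilon)_+^\beta+(1-W(z_j,u)\pm\varepsilon)_+^\beta\Big]du .$$

By uniform continuity, both tend to $F(\beta)$ as $\varepsilon\to0$. Thus $F_n\to F$ almost surely at all rational $\beta>0$. Convexity makes the convergence locally uniform.

Under $(P_n)_{1/\beta_n}$ we have

$$\mathrm E\,e^{tn\ell_n}=\exp\big(n[F_n(\beta_n-t)-F_n(\beta_n)]\big).$$

Given $y>-F'(\beta_0-)$, choose $t\in(0,\beta_0)$ with $F(\beta_0-t)-F(\beta_0)<ty$. Markov's inequality gives a $\gamma>0$ such that $\Pr(\ell_n>y+w)\le e^{-\gamma n-tnw}$ for all $w\ge0$ and all large $n$. Hence $\mathrm E(\ell_n-y)_+^2\to0$. Negative $t$ controls the lower tail in the same way. ∎

At $\beta_0=1$, the interval in (14) is $[\min h,\max h]$. Indeed, $\psi_z(1)=0$, and $\partial_\beta\log[w^\beta+(1-w)^\beta]$ is jointly continuous on $[0,1]\times(0,\infty)$ with value $-\eta(w)$ at $\beta=1$. Therefore $\psi_z(\beta)/(1-\beta)\to h(z)$ uniformly in $z$ as $\beta\to1$.

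### S4.3 Proof of Theorem 6

Fix a subsequence and labels for which S2.2 and Lemma S2 apply. With $s=n(1-1/T)$,

$$(P_n)_T(x)\propto P_n(x)\,e^{s\ell_n(x)},\qquad c(T;P_n)/n=T^{-2}\operatorname{Var}_{(P_n)_T}\ell_n .$$

As $s\to\pm\infty$, the tilted law of $h$ concentrates at $\max h$ or $\min h$, so $v(s)\to0$. To prove (8), it therefore suffices to consider sequences $T_n\to T_0\in\mathcal T$ for which $s_n$ has a limit in $[-\infty,\infty]$. There are three cases.

**Case 1: $s_n\to s$ is finite.** Under $P_n$, the variable $\ell_n\ge0$ converges in law to $h(Z)$. Counting patterns gives $P_n(\ell_n>\log2+t)\le e^{-nt}$. By uniform integrability,

$$\mathrm E_{P_n}\big[\ell_n^{\,j}e^{s_n\ell_n}\big]\to\mathrm E\big[h(Z)^je^{sh(Z)}\big],\qquad j=0,1,2.$$

Hence $c(T_n;P_n)/n\to v(s)$.

**Case 2: $T_0\ne1$.** The interval in (14) is a single point, so $c(T_n;P_n)/n\to0$.

**Case 3: $T_0=1$ and $|s_n|\to\infty$.** Suppose that $s_n\to+\infty$. The tilted mean of $\ell_n$ is nondecreasing in $s$. By Case 1, its lower limit at $s_n$ is at least the tilted mean of $h$ at any fixed $s$, and hence at least $\max h$. By (14), the distance from $\ell_n$ to $[\min h,\max h]$ tends to zero in $L^2$. These two facts imply $\ell_n\to\max h$ in $L^2$, so $c(T_n;P_n)/n\to0$. If $s_n\to-\infty$, the same argument applies with $\min h$.

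This proves (8). If $\sigma>0$, then $v$ is positive, real analytic and zero at infinity. Its maximisers therefore form a finite nonempty set $\mathcal M$. Outside any neighbourhood of $\mathcal M$, the supremum of $v$ is strictly below $\max v$. The statements about the peak now follow from (8) and $n(T-1)=sT$. ∎

### S4.4 The two examples

**Example A.** After the copies are identified, $P_n$ is a product of at most $n$ binary distributions, and so is $(P_n)_T$. Each factor contributes at most 1 to the variance of log-probability, by Lemma S1(i). Thus $c(T;P_n)\le1$.

Any distribution with the same first and second moments has $\mathrm E(X_i-X_j)^2=0$ for each pair of copies. By subadditivity, its entropy is at most $H(P_n)$. Hence $P_n$ is its own K-pairwise fit.

**Example B.** The two states have entropies $\eta(\frac14)$ and $\log\frac85$, so $\sigma^2=\Delta_1^2/4$. Also

$$\psi_1(\beta)=\log\frac{1+3^\beta}{4^\beta},\qquad\psi_2(\beta)=(1-\beta)\log\tfrac85 .$$

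The first function is strictly convex and the second is linear. They agree at $\beta=1$ and $\beta=2$, so these are the only points where $F$ is not differentiable. Put $u_j=-\psi_j'(2)$. Direct calculation gives $2(u_2-u_1)=\Delta_2$.

A variable confined to an interval of length $d$ has variance at most $d^2/4$. By (14), along any sequence $T_n\to T_0>0$, the upper limit of $c(T_n;P_n)/n$ is therefore at most $\Delta_1^2/4$ if $T_0\ne\frac12$, and at most $\Delta_2^2/4$ if $T_0=\frac12$. It remains to attain the second bound.

The tempered mean of $\ell_n$ is the continuous function $-F_n'(\beta)$. By convexity, it converges to $-F'(\beta)$ for $\beta\ne1,2$. This limit is at least $u_2$ below $\beta=2$ and at most $u_1$ above it. So there are $\beta_n\to2$ at which the mean equals $(u_1+u_2)/2$.

Let $P^{(j)}$ be the product distribution in state $j$. We have $P_n\ge\frac12P^{(j)}$ everywhere, and $P_n\le P^{(j)}$ on the set where $P^{(j)}$ is the larger of the two. On that set,

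$$(P_n)_{1/\beta}\le2^\beta\,(P^{(j)})_{1/\beta},\qquad \Big|\ell_n+\tfrac1n\log P^{(j)}\Big|\le\frac{\log 2}n .$$

Under the product distribution $(P^{(j)})_{1/\beta_n}$, the variable $-\frac1n\log P^{(j)}(X)$ tends to $u_j$ in $L^2$, for almost all labels. Hence the distance from $\ell_n$ to $\{u_1,u_2\}$ tends to zero in $L^2$ under $(P_n)_{1/\beta_n}$.

Since the mean of $\ell_n$ is the midpoint of these two values, its variance tends to $(u_2-u_1)^2/4$. Therefore

$$c(1/\beta_n;P_n)/n\to\Delta_2^2/4>\Delta_1^2/4 .\qquad∎$$
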